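# A Short Proof of Uniform Consistency in Recent History Functional Linear Models for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimator of Kim, Şentürk and Li (2011) for the regression surface of a recent history functional linear model, and give a short, self-contained proof of their uniform convergence rate. Every stage of the estimator solves a linear system. We substitute the true value into each system and bound the residual, so that a single lemma covers both mean functions and both covariance surfaces. The proof needs no expansion of densities, closed forms for the smoothers, truncation or exponential inequalities. Besides the original assumptions, we use two nondegeneracy conditions, without which the target or the estimator is undefined, and a finite fourth moment for the number of measurements per subject. The original statement places no moment condition on this number. We show that it is false without one, and that a finite mean is not enough.

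**Keywords:** Covariance smoothing; Functional data analysis; Local least squares; Normal equations; Sparse design; Uniform convergence

## 1. Introduction

We study the uniform convergence of a regression estimator for sparse longitudinal data, in which each subject contributes a few noisy measurements at random times. The recent history functional linear model explains the response at time $t$ by the predictor on the window $\Delta_t=[t-\delta_1,t-\delta_2]$,

$$E\{Y(t)\mid X(s),\,s\in\Delta_t\}=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds. \tag{1}$$

It is a relative of the historical model of Malfait and Ramsay (2003). Kim et al. (2011) estimate $\beta$ from smoothed auto- and cross-covariance surfaces. Their main result, Theorem 1 of that paper, gives a uniform rate of convergence.

Their proof quotes the uniform rates for the two surfaces from Yao et al. (2005a; 2005b), and nearly all of the work lies in those results. Liu et al. (2019) rely on the same sources for a model with several predictors. The argument of Yao et al. bounds the fluctuations of kernel-weighted averages by Fourier inversion, and finds their limits by expanding the joint densities of times and measurements. The limits are then inserted into explicit expressions for the local linear estimators, which also involve estimated slopes. Means, auto-covariances and cross-covariances are treated in turn.

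A second line of work obtains sharper rates by longer arguments. Li and Hsing (2010) combine closed forms with truncation, discretization and exponential inequalities, and Zhang and Wang (2016) extend the theory to general weighting schemes. Their uniform covariance bounds require more than four moments. Im and Jeon (2026) allow four moments of the supremum of the process, for local constant smoothers with Lipschitz kernels on manifolds without boundary. These results do not cover the assumptions of Kim et al. (2011).

The observation behind the present proof is that the limits of the kernel averages are not needed. When the true tangent plane is substituted into the normal equations, the noise term in the residual has expectation exactly zero, whatever the kernel and the design density. The smoothing bias and the effect of the estimated means form one remainder, which is bounded in absolute value. The matrix of the system only has to be bounded below. This works in the same way for all four smoothers, at the boundary as well as in the interior.

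The tools themselves are classical. The Fourier bound in Lemma 1 goes back to Parzen (1962), was used for regression by Bierens (1983), and is the step we retain from Yao et al. (2005a), along with their comparison of raw covariances to correctly centered products. Subtracting a Taylor polynomial and bounding a smallest eigenvalue are standard in local polynomial regression (Fan and Gijbels, 1996; Tsybakov, 2009, Section 1.6). Our contribution is to reduce the whole theorem to these steps.

Section 2 describes the data and the model, and Section 3 gives the estimator and the theorem. Section 4 explains three conditions missing from the original statement: two nondegeneracy conditions and a fourth moment for the number of measurements. Section 5 compares the proofs. Assumptions and proofs are in the Appendices.

## 2. Data and model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be copies of a pair of processes $(X,Y)$ on $[0,T]$, with means $\mu_X,\mu_Y$ and covariances

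$$G_X(s,t)=\mathrm{cov}\{X(s),X(t)\},\qquad G_{XY}(s,t)=\mathrm{cov}\{X(s),Y(t)\}.$$

Kim et al. (2011) take the processes to be smooth. We use this only in the form that $\mu_X,\mu_Y,G_X,G_{XY}$ are twice continuously differentiable and $\mathrm{var}\,Y(t)$ is bounded. The observations are

$$X_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e_{ij},\qquad j=1,\dots,N_i.$$

Subjects are i.i.d. Within a subject, the pair of trajectories, the times, the errors and the count $N_i\sim N$ are independent. The times are i.i.d. with density $f$. The error pairs $(\varepsilon_{ij},e_{ij})$ are i.i.d. with zero means and finite variances.

Fix $0<\delta_2<\delta_1<T$ and a vector $\varphi=(\varphi_1,\dots,\varphi_K)^\top$ of bounded basis functions on $[0,\delta_1-\delta_2]$. Write $\varphi_t(s)=\varphi(s-t+\delta_1)$. The model is (1) with $\beta(s,t)=b(t)^\top\varphi_t(s)$ for $t\in[\delta_1,T]$ and $s\in\Delta_t$. Taking covariances with $\int_{\Delta_t}X(s)\varphi_t(s)\,ds$ in (1) gives $v(t)b(t)=\theta(t)$, where

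$$v(t)=\iint_{\Delta_t^2}G_X(s,s')\varphi_t(s)\varphi_t(s')^\top ds\,ds',\qquad \theta(t)=\int_{\Delta_t}G_{XY}(s,t)\varphi_t(s)\,ds. \tag{2}$$

## 3. Estimation and asymptotic properties

### 3.1. Estimation algorithm

The algorithm applies one smoother four times. Its input is a collection of *records*, each with a location $S\in[0,T]^d$ and a value $\widehat Z$. For $d=1$ a record is a visit, located at $S=T_{ij}$. For $d=2$ it is an ordered pair of visits of one subject, located at $S=(T_{ij},T_{i\ell})$.

Let $K_d$ be a kernel, $H$ a diagonal matrix of bandwidths, and $p(u)=(1,u^\top)^\top$. The local linear smoother $\widehat m(x)$ is the first coordinate of the vector $a$ that minimizes

$$\sum_{\text{records}}K_d(u)\{\widehat Z-p(u)^\top a\}^2,\qquad u=H^{-1}(S-x). \tag{3}$$

The four instances are the following.

| Estimator | Records | Value $\widehat Z$ | Bandwidths |
|---|---|---|---|
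| $\widehat\mu_X$ | visits | $X_{ij}$ | $h_X$ |
| $\widehat\mu_Y$ | visits | $Y_{ij}$ | $h_Y$ |
| $\widehat G_X$ | pairs with $j\ne\ell$ | $\{X_{ij}-\widehat\mu_X(T_{ij})\}\{X_{i\ell}-\widehat\mu_X(T_{i\ell})\}$ | $h_G,h_G$ |
| $\widehat G_{XY}$ | all pairs | $\{X_{ij}-\widehat\mu_X(T_{ij})\}\{Y_{i\ell}-\widehat\mu_Y(T_{i\ell})\}$ | $h_1,h_2$ |

Substituting $\widehat G_X$ and $\widehat G_{XY}$ in (2) gives $\widehat v$ and $\widehat\theta$. Finally,

$$\widehat b(t)=\widehat v(t)^{-1}\widehat\theta(t),\qquad \widehat\beta(s,t)=\widehat b(t)^\top\varphi_t(s).$$

### 3.2. Uniform consistency

Assumptions (A1)–(A5) of Appendix A follow from those of Kim et al. (2011). Assumption (A6) consists of the two nondegeneracy conditions, and (A7) is $EN^4<\infty$.

**Theorem 1.** *Under (A1)–(A7), $\widehat\beta$ is well defined with probability tending to one, and*

$$\sup_{t\in[\delta_1,T]}\ \sup_{s\in\Delta_t}|\widehat\beta(s,t)-\beta(s,t)|=O_p\left\{\frac1{\sqrt n}\left(\frac1{h_G^2}+\frac1{h_1h_2}\right)\right\}.$$

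The estimator, the domain and the rate are those of the original theorem. There the auto-covariance bandwidth is called $h_X$ in the statement and $h_G$ in the assumptions.

## 4. Conditions absent from the original statement

Assumption (A6.1) asks that $v(t)$ be nonsingular. Otherwise a null vector of $v(t)$ can be added to $b(t)$ and compensated in $\alpha(t)$, so that $\beta$ is not identified.

Assumption (A6.2) asks that $K_2$ put mass on the positive quadrant. This holds for every product kernel satisfying (A3), and whenever $K_2(0,0)>0$. If it fails, all weights in (3) vanish for $x\in[0,\min_{i,j}T_{ij}]^2$, and $\widehat v(\delta_1)$ is undefined.

Assumption (A7) says that the number $N(N-1)$ of pairs from one subject has finite variance. It holds whenever the number of visits is bounded. A variance bound of order $1/n$ for sums over pooled pairs, on which the earlier Fourier argument also rests, needs it already for a constant summand. The condition cannot be dropped. Nor can it be replaced by the condition $EN<\infty$ stated by Yao et al. (2005a).

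**Proposition 1.** *There is a model with $EN<\infty$, satisfying (A6) and assumptions (A1)–(A5) of Kim et al. (2011), in which $\widehat\beta$ is inconsistent for every choice of bandwidths that they allow.*

In the example one subject supplies almost all of the pairs. The sensitivity of pooled smoothers to heavily sampled subjects is discussed by Zhang and Wang (2016) and Im and Jeon (2026). We do not claim that four is the smallest possible exponent in (A7).

## 5. Discussion

The proof of Theorem 1 uses one variance bound, Fourier inversion, Taylor's formula and one inequality for linear systems. Compared with the route through Yao et al. (2005a; 2005b), it omits the expansion of joint densities, the calculation of kernel moments, the explicit solution of the normal equations and the analysis of estimated slopes. Their separate arguments for curves and surfaces become one lemma. Compared with the route of Li and Hsing (2010), it also omits truncation, grids and exponential inequalities, although it does not reach their sharper rates.

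The hypotheses that served the omitted steps disappear with them. The measurements need not have densities, the design density need not be continuous, and $h_1/h_2$ need not converge. A single condition covers all five bandwidths.

## References

Bierens HJ. Uniform consistency of kernel estimators of a regression function under generalized conditions. Journal of the American Statistical Association. 1983; 78:699–707.

Fan J, Gijbels I. Local Polynomial Modelling and Its Applications. Chapman and Hall; London: 1996.

Im CJ, Jeon JM. Functional principal component analysis for manifold-indexed data. 2026. arXiv:2606.31465.

Kim K, Şentürk D, Li R. Recent history functional linear models for sparse longitudinal data. Journal of Statistical Planning and Inference. 2011; 141:1554–1566.

Li Y, Hsing T. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. Annals of Statistics. 2010; 38:3321–3351.

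Liu H, Aivaliotis G, Houwing-Duistermaat J. On estimation of the effect lag of predictors and prediction in functional linear model. 2019. arXiv:1907.09808.

Malfait N, Ramsay JO. The historical functional linear model. Canadian Journal of Statistics. 2003; 31:115–128.

Parzen E. On estimation of a probability density function and mode. Annals of Mathematical Statistics. 1962; 33:1065–1076.

Tsybakov AB. Introduction to Nonparametric Estimation. Springer; New York: 2009.

Yao F, Müller HG, Wang JL. Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association. 2005a; 100:577–590.

Yao F, Müller HG, Wang JL. Functional linear regression analysis for longitudinal data. Annals of Statistics. 2005b; 33:2873–2903.

Zhang X, Wang JL. From sparse to dense functional data and beyond. Annals of Statistics. 2016; 44:2281–2321.

## Appendix A. Assumptions

The setting of Section 2 is assumed throughout. The first group of conditions is taken, in weakened form, from Kim et al. (2011).

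**(A1)** The density $f$ is bounded and bounded away from zero on $[0,T]$.

**(A2)** $N$ takes positive integer values, and $\Pr(N>1)>0$.

**(A3)** $K_1$ and $K_2$ are compactly supported probability densities with mean zero and integrable Fourier transforms. Such densities have continuous versions, which are the ones used.

**(A4)** Each $h\in\{h_X,h_Y,h_G,h_1,h_2\}$ satisfies $nh^4\to\infty$ and $nh^8=O(1)$.

**(A5)** $E\{X_1(T_{11})^4\}$ and $E\{Y_1(T_{11})^4\}$ are finite.

The original bandwidth conditions are $nh^4\to\infty$ and $nh^6=O(1)$ for the means, and $nh^6\to\infty$, $nh^8=O(1)$ and $h_1/h_2\to1$ for the surfaces. They imply (A4). The second group was discussed in Section 4.

**(A6.1)** $v(t)$ is nonsingular for every $t\in[\delta_1,T]$.

**(A6.2)** $\int_{[0,\infty)^2}K_2>0$.

**(A7)** $EN^4<\infty$.

## Appendix B. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\succeq$ for the order on symmetric matrices. Positive constants $c,C$ do not depend on $n$, $x$ or $t$.

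A pair with $j=\ell$ has positive weight in $\widehat G_{XY}(s,t)$ only if $|t-s|\le C(h_1+h_2)$. Since (2) uses this surface only where $t-s\ge\delta_2>0$, such pairs play no part for large $n$, and we discard them.

A subject then has $M=N$ records if $d=1$, and $M=N(N-1)$ records if $d=2$. Given $N$, all records have the same law $P$, which does not depend on $N$. Under $P$, the density $q$ of $S$ lies between two positive constants on $[0,T]^d$.

For a complex function $g$ of a record, let $Pg$ be its mean and put $P_ng=(nEM)^{-1}\sum_{\text{records}}g$. The sum of $g$ over one subject has mean $EM\cdot Pg$. By the Cauchy–Schwarz inequality, its second absolute moment is at most $E(M^2)\,P|g|^2$. As subjects are independent, (A7) gives

$$E|P_ng-Pg|\le C\tau_n(P|g|^2)^{1/2},\qquad \tau_n=n^{-1/2}. \tag{B.1}$$

We also use the following fact. If $A\succeq cI$ and $\|\widehat A-A\|\le c/2$, then $|\widehat Az|\ge c|z|/2$ for all $z$. Hence $\widehat A$ is invertible, and

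$$|\widehat A^{-1}y-a|\le(2/c)\,|y-\widehat Aa|\qquad\text{for all vectors }a,y. \tag{B.2}$$

Let $h=\|H\|$, $r_n=\tau_n/\det H$ and $L(u)=K_d(u)p(u)p(u)^\top$. For a real function $F$ of a record, define

$$A_n[F](x)=\frac{P_n\{F\,L(u)\}}{\det H},\qquad A[F](x)=\frac{P\{F\,L(u)\}}{\det H},\qquad u=H^{-1}(S-x).$$

Conditioning on $S$ and changing variables gives

$$A[F](x)=\int E(F\mid S=x+Hu)\,L(u)\,q(x+Hu)\,du. \tag{B.3}$$

**Lemma 1.** *If $PF^2<\infty$, then $\sup_x\|A_n[F](x)-A[F](x)\|=O_p(r_n)$.*

*Proof.* Choose a smooth, compactly supported $\chi$ equal to one on the support of $K_d$. Both $K_d$ and $\chi pp^\top$ have integrable Fourier transforms, and hence so does their product $L$. Thus $L(u)=\int e^{\mathrm i\omega^\top u}\Lambda(\omega)\,d\omega$ with $\int\|\Lambda\|<\infty$. At $u=H^{-1}(S-x)$, the point $x$ enters only through a factor of modulus one. Therefore

$$\sup_x\|A_n[F](x)-A[F](x)\|\le\frac1{\det H}\int\left|(P_n-P)\big(Fe^{\mathrm i\omega^\top H^{-1}S}\big)\right|\,\|\Lambda(\omega)\|\,d\omega.$$

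By (B.1), the right side has expectation $O(r_n)$. ∎

Put $D_1=[0,T]$ and

$$D_2=\{(s,t)\in[0,T]^2:\ s\le T-\delta_2,\ t-s\le\delta_1\}.$$

The compact set $D_2$ contains every point at which (2) evaluates a covariance. It contains no corner of the square except the origin.

**Lemma 2.** *Let $Z$ and $W\ge1$ be square integrable functions of a record. Suppose that $m(x)=E(Z\mid S=x)$ is twice continuously differentiable on $[0,T]^d$, and that $E(W\mid S)$ is bounded. Let the values $\widehat Z$, which may depend on the whole sample, satisfy $|\widehat Z-Z|\le\rho_nW$ at every record, for a random variable $\rho_n\ge0$. If $h\to0$ and $r_n\to0$, then the smoother (3) is defined throughout $D_d$ with probability tending to one, and*

$$\sup_{x\in D_d}|\widehat m(x)-m(x)|\le(r_n+h^2+\rho_n)\,O_p(1).$$

*Proof.* The normal equations of (3) are

$$A_n[1](x)\,\widehat a=y,\qquad y=\frac{P_n\{K_d(u)p(u)\widehat Z\}}{\det H}.$$

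*The matrix.* For small $h$, the kernel window around a point $x\in D_d$ crosses at most one face of $[0,T]^d$, or only the two sides of the square that meet at the origin. So there is a set $Q$, either a half-space $\{\pm u_k\ge0\}$ or the positive quadrant, such that $x+Hu\in[0,T]^d$ for all $u\in Q\cap\operatorname{supp}K_d$. By (B.3), $A[1](x)\succeq c\int_QL$.

Each of these finitely many sets $Q$ has positive kernel mass: the half-spaces because $K_d$ has mean zero, and the quadrant by (A6.2). A nonzero affine function vanishes only on a null set, so each $\int_QL$ is positive definite. Thus $A[1](x)\succeq cI$ on $D_d$. By Lemma 1, with probability tending to one, (B.2) applies to $\widehat A=A_n[1](x)$ for all $x\in D_d$ at once.

*The residual.* Take $a=(m(x),\nabla m(x)^\top H)^\top$, so that $p(u)^\top a$ is the tangent plane of $m$ at $x$, evaluated at $S$. By Taylor's formula, at every record with $K_d(u)\ne0$,

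$$\widehat Z-p(u)^\top a=\{Z-m(S)\}+R,\qquad |R|\le(\rho_n+Ch^2)W.$$

The vector $K_dp$ is the first column of $L$, and $K_d|p|\le K_d|p|^2=\operatorname{tr}L$. Consequently

$$|y-A_n[1](x)\,a|\le\big\|A_n[Z-m(S)](x)\big\|+(\rho_n+Ch^2)\operatorname{tr}A_n[W](x).$$

By (B.3), $A[Z-m(S)]$ vanishes identically and $A[W]$ is bounded. Lemma 1 therefore shows that, uniformly in $x$, the norm on the right is $O_p(r_n)$ and the trace is $O_p(1)$. Since $|\widehat m(x)-m(x)|\le|\widehat a-a|$, the result follows from (B.2). ∎

### Proof of Theorem 1

By (A4), every bandwidth satisfies $h^2=O(n^{-1/4})$ and $1/h=o(n^{1/4})$. In particular, $r_n\to0$ for all four smoothers.

*Means.* Apply Lemma 2 with $\widehat Z=Z$ equal to $X_{ij}$ or $Y_{ij}$, $W=1$ and $\rho_n=0$. This gives

$$\eta_n:=\sup|\widehat\mu_X-\mu_X|+\sup|\widehat\mu_Y-\mu_Y|=O_p(n^{-1/4}).$$

*Covariances.* For a pair $j\ne\ell$, let $U=X_{ij}-\mu_X(T_{ij})$. Let $V=X_{i\ell}-\mu_X(T_{i\ell})$ for the auto-covariance, and $V=Y_{i\ell}-\mu_Y(T_{i\ell})$ for the cross-covariance. Put

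$$Z=UV,\qquad W=1+|U|+|V|,\qquad \rho_n=\eta_n+\eta_n^2.$$

The errors at the two visits are centered, and are independent of each other, of the times and of the trajectories. Hence $E(Z\mid S)$ equals $G_X(S)$ or $G_{XY}(S)$, and $PZ^2<\infty$ by (A5) and the Cauchy–Schwarz inequality. The variances of $X(t)$, $Y(t)$ and the errors are bounded, so $E(W^2\mid S)$ is bounded. Expanding the product $\widehat Z$ gives $|\widehat Z-Z|\le\rho_nW$.

Lemma 2 now bounds the error of each surface on $D_2$ by $O_p(r_n+n^{-1/4})$. This is $O_p(r_n)$, because $\det H=O(n^{-1/4})$. Integrating in (2), we obtain

$$\sup_t\|\widehat v(t)-v(t)\|=O_p\left(\frac1{\sqrt n\,h_G^2}\right),\qquad \sup_t|\widehat\theta(t)-\theta(t)|=O_p\left(\frac1{\sqrt n\,h_1h_2}\right).$$

*Regression surface.* Shifting the integrals in (2) to $[0,\delta_1-\delta_2]$ shows that $v$ and $\theta$ are continuous. As $v(t)$ is a nonsingular covariance matrix, compactness gives $v(t)\succeq cI$ on $[\delta_1,T]$, and $b=v^{-1}\theta$ is bounded. By (B.2), with probability tending to one, for all $t$,

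$$|\widehat b-b|\le(2/c)\,|\widehat\theta-\widehat vb|\le(2/c)\big(|\widehat\theta-\theta|+\|\widehat v-v\|\,|b|\big).$$

Since $\varphi$ is bounded, the theorem follows. ∎

### Proof of Proposition 1

Let $X(t)\equiv\zeta$ and $Y(t)\equiv\xi$, where $\zeta$ and $\xi$ are independent and uniform on $\{-1,1\}$. Take uniform times, independent centered errors with a smooth compactly supported density, and kernels satisfying (A3) and (A6.2). Let $K=1$ and $\varphi_1=1$. With $\delta=\delta_1-\delta_2$, we have $v=\delta^2$ and $\beta=0$.

For $k\ge1$ put $n_k=2^{16^k}$ and $\nu_k=n_k^{3/4}$. Let $\Pr(N=\nu_k)=1/n_k$, with the remaining mass at $2$. Then $EN\le2+\sum_kn_k^{-1/4}<\infty$, and the original assumptions hold.

Take $n=n_k$ with $k\ge2$. Let $B_k$ be the event that one subject has $N_i=\nu_k$ and $\zeta_i=\xi_i=1$, while all other subjects have fewer than $\nu_k$ visits. Then

$$\Pr(B_k)=\tfrac14\{1-\Pr(N\ge\nu_k)\}^{n-1}\longrightarrow\frac1{4e}.$$

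Condition on $B_k$, on the index of the exceptional subject and on all the counts. The bounds below are uniform in this conditioning. Every other subject has at most $\nu_{k-1}\le n^{1/16}$ visits.

Lemmas 1 and 2 use the sampling scheme only through (B.1) and the bounds on $q$, and (3) is unaffected by normalization. We may therefore take $P_n$ to be the plain average over records, with any $\tau_n$ for which (B.1) holds. All functions to which (B.1) is applied are now uniformly bounded, so it suffices to verify it with $\sup|g|$ in place of $(P|g|^2)^{1/2}$.

For $d=1$, the exceptional subject has total weight at most $n^{-1/4}$. The other subjects are independent, their records have law $P$, and their squared total weights sum to at most $n^{-15/16}$. So (B.1) holds with $\tau_n=n^{-1/4}$. Since $nh_X^4\to\infty$ and $nh_Y^4\to\infty$, Lemma 2 shows that $\widehat\mu_X$ and $\widehat\mu_Y$ tend uniformly to zero in conditional probability.

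For $d=2$, the other subjects have combined weight at most $n^{9/8}/\{\nu_k(\nu_k-1)\}=O(n^{-3/8})$. The visits of the exceptional subject are i.i.d. The average of a bounded function over its pairs has variance $O(1/\nu_k)$, because disjoint pairs are independent. So (B.1) holds with $\tau_n=n^{-3/8}$, and with $P$ replaced by the law of a pair given $\zeta=\xi=1$. The original condition $nh^6\to\infty$ gives $r_n\to0$.

Under this law, $X_{ij}X_{i\ell}$ and $X_{ij}Y_{i\ell}$ have conditional mean one given $S$. Lemma 2, with $Z$, $W$ and $\rho_n$ as in the proof of Theorem 1, shows that both estimated surfaces tend uniformly to one where (2) uses them. Hence, conditionally on $B_k$, we have $\widehat v\to\delta^2$, $\widehat\theta\to\delta$ and $\widehat\beta\to1/\delta$ in probability. Since $\beta=0$ and $\Pr(B_k)$ has a positive limit, $\widehat\beta$ is inconsistent. ∎
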